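\documentclass[11pt,reqno]{amsart}
\usepackage[shortlabels]{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\inv}{\mathsf{inv}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Optimality of Frobenius inversion via cyclic shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frobenius inversion inverts a matrix over a quadratic field extension using two inversions, three multiplications, and one addition of matrices over the base field. We give a short elementary proof of the theorem of Dai, Lim, and Ye that this is optimal. The setting is that of straight-line programs with scalar constants on generic $n\times n$ matrices. For every quadratic extension and every $n$, such a program needs five multiplications and inversions in total, as well as an addition. A program valid for infinitely many $n$ needs two inversions. All three bounds come from one observation: on weighted cyclic shifts the inverse has an irreducible quadratic denominator, which divides no nonzero multilinear polynomial. The original argument rests on the stronger claim that three multiplications are needed however many inversions are allowed. We show that this claim is false.
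\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Gauss's trick reduces a product of complex matrices to three real products. A formula attributed to Frobenius does a similar job for inversion, and it works over any quadratic extension $\mathbb{F}=\Bbbk[\xi]$, where $\xi$ is a root of an irreducible polynomial $x^2+\beta x+\tau\in\Bbbk[x]$. For square matrices $A,B,C,D$ over $\Bbbk$, the relation $(A+\xi B)^{-1}=C+\xi D$ means
\begin{equation}\label{eq:CD}
AC-\tau BD=I,\qquad (A-\beta B)D+BC=0.
\end{equation}
When $B$ is invertible, the solution is given by \emph{Frobenius inversion}:
\begin{equation}\label{eq:Frob}
T=B^{-1}A-\beta I,\qquad D=-(AT+\tau B)^{-1},\qquad C=-TD.
\end{equation}
This takes two inversions, three multiplications, and one addition, apart from the constant shift by $\beta I$. Dai, Lim, and Ye \cite[Theorem~2.5]{DLY} state that this count is optimal, so that no algorithm gets by with four matrix operations or fewer.

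Our goal is a simple and complete proof of this theorem (Theorem~\ref{thm:main}). The idea is to look at denominators. If $A$ and $B$ are cyclic shifts with weights $a_j$ and $b_j$, then every nontrivial linear combination of $C$ and $D$ has the norm of $a_1+\xi b_1$ as a denominator. On the other hand, short words in $A$ and $B$ have multilinear entries. For $n\ge2$, this prevents the first three multiplications and inversions from creating that denominator, and a fourth cannot supply two independent outputs. The same observation gives the bounds on inversions and additions.

The proof uses only Cramer's rule and unique factorization of commutative polynomials. It needs no noncommutative power series, and it treats all quadratic extensions at once. It is contained in Sections~\ref{sec:denom} and \ref{sec:lower}, with a supplement for $1\times1$ matrices in Section~\ref{sec:small}.

\subsection{What is optimal and what is not}\label{sec:what}

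In the model of Section~\ref{sec:notation}, we prove for every $n$ that five multiplications and inversions are necessary, even with unlimited additions, and that an addition is necessary as well. Thus the total count in \eqref{eq:Frob} is minimal, and none of its three counts can be lowered without raising another. This remains true if adding a multiple of $I$ is free, as it is in \cite{DLY} (Proposition~\ref{prop:six}). We also prove that a program valid for infinitely many $n$ needs two inversions, whatever else it uses.

One cannot ask that each count be minimal regardless of the others. Seven inversions suffice with no multiplication at all (Example~\ref{ex:Hua}). For a single fixed $n$ and infinite $\Bbbk$, one inversion suffices with enough multiplications (Example~\ref{ex:one}).

\subsection{Previous works}\label{sec:prev}

We refer to \cite{DLY} for the history of \eqref{eq:Frob}. The argument given there is the only one we know for its optimality. It bounds the inversions by comparing formal power series, and then argues separately that three multiplications are needed with any number of inversions and additions. Example~\ref{ex:Hua} refutes the latter claim, which is why we count multiplications and inversions together. Chen, Uhlmann, and Ye \cite[Lemma~4.2]{CUY} quote the bound on inversions from \cite{DLY} and extend it to quaternion matrices. The complexity of scalar division in quadratic extensions is studied in \cite{AvL,Lickteig}. There a division counts as one operation, so that \eqref{eq:Frob} costs only four multiplications and divisions.

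Our ingredients have well-known antecedents. Forbes and Shpilka \cite{FS}, among others, evaluate noncommutative polynomials on shift matrices with independent weights to obtain multilinear polynomials. We close the shift into a cycle so that determinants do not vanish. The irreducible factors of determinants of noncommutative polynomials in generic matrices are studied in depth by Helton, Klep, and Vol\v{c}i\v{c} \cite{HKV}. Removing the last step of a computation by taking a linear combination of its outputs is a standard device \cite{BCS}. No result from these works is used in our proof.

\subsection{Notations and conventions}\label{sec:notation}

From now on $A$ and $B$ are generic $n\times n$ matrices, i.e., their $2n^2$ entries are independent indeterminates over $\Bbbk$. The matrices $C$ and $D$ are defined by \eqref{eq:CD}, and their entries are rational functions over $\Bbbk$.

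An \emph{algorithm for} $\inv_{n,\mathbb{F}}$ is a straight-line program that obtains $C$ and $D$ from $I,A,B$ by matrix additions, multiplications, and inversions. Scaling by elements of $\Bbbk$ is free. Only multiplications and inversions will be called \emph{steps}. We write $G_j$ for the result of the $j$th step and set
\[
\cS_j\coloneqq\spn_\Bbbk\{I,A,B,G_1,\dots,G_j\}.
\]
The operands of the $j$th step lie in $\cS_{j-1}$, and the outputs lie in the last of these spaces.

Correctness on generic inputs is the usual convention of algebraic complexity theory \cite{BCS}. For infinite $\Bbbk$ it amounts to correctness on a nonempty Zariski open set of inputs. For finite $\Bbbk$, a program that is correct in all dimensions whenever it runs is an algorithm in our sense in each dimension in which it runs on some input. Indeed, matrices over finite extensions of $\Bbbk$ may be written as block matrices over $\Bbbk$, so its outputs satisfy \eqref{eq:CD} on a dense set of inputs over the algebraic closure. Some such convention is needed, since inversion in the field of four elements agrees with the linear map $x\mapsto x^2$.

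We write $\cP_d$ for the $\Bbbk$-span of the words of length at most $d$ in $A$ and $B$, and $\cP\coloneqq\bigcup_d\cP_d$. The \emph{leading form} $p^\sharp$ of a nonzero polynomial, or of a nonzero matrix of polynomials, is its homogeneous part of highest degree.

\section{Optimality of Frobenius inversion}\label{sec:opt}

\subsection{Denominators on cyclic shifts}\label{sec:denom}

Take indices modulo $n$, and let $a_j$ and $b_j$ be the $(j,j+1)$ entries of $A$ and $B$. A bar will mean that all other entries of $A$ and $B$ are set to zero, so that $\overline{A}$ and $\overline{B}$ are weighted cyclic shifts. Since $x^2+\beta x+\tau$ is irreducible over $\Bbbk$, so is
\[
N\coloneqq a_1^2-\beta a_1b_1+\tau b_1^2=(a_1+\xi b_1)(a_1-\beta b_1-\xi b_1).
\]

Let $q$ be a nonzero polynomial over $\Bbbk$ in the entries of $A$ and $B$. Call $q$ \emph{admissible} if $N$ does not divide $\overline{q^\sharp}$. As $N$ is prime, a product is admissible if and only if its factors are. Call a matrix \emph{regular} if its entries can be written with admissible denominators. The regular matrices form a $\Bbbk$-algebra containing $\cP$. A \emph{unit} is a regular matrix with a regular inverse. Thus a computation stays within the regular matrices for as long as it inverts only units.

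\begin{lemma}[The outputs are not regular]\label{lem:pole}
No nontrivial $\Bbbk$-linear combination $E=\lambda C+\mu D$ is regular.
\end{lemma}
\begin{proof}
By Cramer's rule, the entries of $C$ and $D$ are forms divided by the form $s$, the norm from $\mathbb{F}$ to $\Bbbk$ of $\det(A+\xi B)$. Here $\overline{s}\ne0$, since $\det(\overline{A}+\xi\overline{B})=\pm\prod_j(a_j+\xi b_j)$. Let $r/s$ be the $(2,1)$ entry of $E$. The $(2,1)$ entry of $(\overline{A}+\xi\overline{B})^{-1}$ is $1/(a_1+\xi b_1)$, so
\[
\overline{r}/\overline{s}=\ell/N,\qquad \ell\coloneqq\lambda(a_1-\beta b_1)-\mu b_1\ne0.
\]
If $r/s=p/q$, then $q^\sharp r=p^\sharp s$ and hence $\overline{q^\sharp}\,\ell=\overline{p^\sharp}\,N$. The prime $N$ does not divide the linear form $\ell$, so $q$ is not admissible.
\end{proof}

\begin{lemma}[Short words give units]\label{lem:unit}
If $P_1,\dots,P_k,Q\in\cP_n$, then $G=P_1\cdots P_k+Q$ is zero or a unit. In particular, every nonzero element of $\cP_n$ is a unit.
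\end{lemma}
\begin{proof}
Consider a word of length $d\le n$ in $\overline{A}$ and $\overline{B}$. Its only nonzero entry in row $j$ is $z_jz_{j+1}\cdots z_{j+d-1}$, in column $j+d$, where each $z_i$ is $a_i$ or $b_i$ according to the corresponding letter. These $d$ indices are distinct modulo $n$, so different words give different squarefree monomials. Hence, if $H$ is a nontrivial combination of words of length $d$ in $A$ and $B$, then $\det\overline{H}$ is a product of nonzero polynomials of degree at most one in $a_1$. The prime $N$ has degree two in $a_1$, so it does not divide $\det\overline{H}$.

If $G\ne0$, then $G^\sharp$ is a product of such matrices $H$: it is a single one if $\deg G\le n$, and it is $P_1^\sharp\cdots P_k^\sharp$ otherwise. So $N$ does not divide $\det\overline{G^\sharp}$. In particular $\det G^\sharp$ is nonzero, and is therefore the leading form of $\det G$. Thus $\det G$ is admissible and $G^{-1}=\adj(G)/\det G$ is regular.
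\end{proof}

\subsection{Lower bounds}\label{sec:lower}

After two steps, clearing denominators always leads to a matrix of the kind in Lemma~\ref{lem:unit}.

\begin{lemma}[Three steps stay regular]\label{lem:three}
Let $n\ge2$. Every nonzero $H\in\cS_2$ is a unit. Consequently every matrix in $\cS_3$ is regular.
\end{lemma}
\begin{proof}
If the first step is an inversion, let $L\in\cP_1$ be the matrix inverted. Otherwise let $L=I$. Either way $L$ is a unit, and $LU,UL\in\cP_2\subseteq\cP_n$ for all $U\in\cS_1$.

\noindent\underline{Case I:} The second step inverts $U\in\cS_1$. Then $H=W+cU^{-1}$ with $W\in\cS_1$ and $c\in\Bbbk$, so
\begin{equation}\label{eq:I}
LH(UL)=(LW)(UL)+cL^2.
\end{equation}
By Lemma~\ref{lem:unit}, both $UL$ and \eqref{eq:I} are units. Hence so is $H$.

\noindent\underline{Case II:} The second step is a multiplication. Then $H=UV+W$ with $U,V,W\in\cS_1$. If the first step is also a multiplication, then $\cS_1\subseteq\cP_2$ and Lemma~\ref{lem:unit} applies directly. Otherwise $U,V,W$ differ from some $U_0,V_0,W_0\in\cP_1$ by scalar multiples of $L^{-1}$, and
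\begin{equation}\label{eq:II}
LHL=L(U_0V_0+W_0)L+Q,\qquad Q\in\spn_\Bbbk\{LU_0,V_0L,L,I\}\subseteq\cP_2.
\end{equation}
By Lemma~\ref{lem:unit} this is a unit, and hence so is $H$.

The operands of the first three steps lie in $\cS_2$, so these steps invert only units.
\end{proof}

\begin{theorem}[Optimality of Frobenius inversion]\label{thm:main}
Let $\mathbb{F}$ be any quadratic extension of $\Bbbk$ and let $n\ge1$. Every algorithm for $\inv_{n,\mathbb{F}}$ takes
\begin{enumerate}[\normalfont(i)]
\item\label{it:five} at least five multiplications and inversions in total, however many additions it uses;
\item\label{it:two} at least two inversions, unless it takes more than $\log_2n$ multiplications;
\item\label{it:one} at least one addition.
\end{enumerate}
In particular, an algorithm with at most two inversions needs three multiplications, and a program valid for infinitely many $n$ needs two inversions, however many other operations it uses.
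\end{theorem}
\begin{proof}
\ref{it:five} We assume $n\ge2$ here and treat $n=1$ in Proposition~\ref{prop:small}. Suppose four steps suffice. Then $C,D\in\cS_3+\Bbbk G_4$, so a nontrivial combination of $C$ and $D$ lies in $\cS_3$. It is regular by Lemma~\ref{lem:three}, contradicting Lemma~\ref{lem:pole}.

\ref{it:two} Suppose there are $m\le\log_2n$ multiplications and at most one inversion. The matrix inverted, if any, lies in $\cP_{2^m}\subseteq\cP_n$ and is a unit by Lemma~\ref{lem:unit}. So $C$ is regular, contradicting Lemma~\ref{lem:pole}.

\ref{it:one} The matrices $I,A,B$ are units. Without additions, every matrix computed is zero or a unit, again contradicting Lemma~\ref{lem:pole}.
\end{proof}

\subsection{Small dimensions}\label{sec:small}

For $n=1$, two multiplications produce $N$ itself, so Lemma~\ref{lem:three} has an exception. The next lemma disposes of it, and also complements Theorem~\ref{thm:main}\ref{it:two} for small $n$.

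\begin{lemma}\label{lem:last}
No nontrivial combination $E$ of $C$ and $D$ equals $P+cQ^{-1}$ with $P,Q\in\cP$ and $c\in\Bbbk$.
\end{lemma}
\begin{proof}
Otherwise $(E-P)Q=cI$, and $c\ne0$ by Lemma~\ref{lem:pole}. Let $Q_0\in\Bbbk I$ and $Q_1$ be the parts of $Q$ of degrees zero and one. The matrix $E$ is nonzero and homogeneous of degree $-1$. Comparing terms of degree $-1$ gives $Q_0=0$, and comparing terms of degree zero then gives $EQ_1=cI$. By Lemma~\ref{lem:unit}, $E=cQ_1^{-1}$ is regular, contradicting Lemma~\ref{lem:pole}.
\end{proof}

\begin{proposition}[Small dimensions]\label{prop:small}
If $n=1$, every algorithm for $\inv_{n,\mathbb{F}}$ takes at least five steps. If $n\ge2$, every algorithm with exactly five steps takes at least two inversions.
\end{proposition}
\begin{proof}
Let $n=1$ and suppose four steps suffice. As before, $\cS_3$ contains a nontrivial combination of $C$ and $D$. We may assume that no step inverts a constant, since such a step can be replaced by a product of constants. By Lemma~\ref{lem:last}, the first two steps are not both multiplications. It remains to check that the proof of Lemma~\ref{lem:three} works in the other cases.

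Call a polynomial \emph{split} if it is constant or its leading form is a product of linear forms over $\Bbbk$. Nonzero split polynomials are admissible, and hence are units. If the first step is a multiplication, then we are in Case~I and all elements of $\cS_1$ are split. So $UL=U$ and \eqref{eq:I}, which reads $WU+c$, are split. If the first step inverts $L$, then each of $UL$, \eqref{eq:I}, and \eqref{eq:II} has the form
\[
L^2R+LM+c',\qquad R\text{ split},\quad M\in\cP_1,\quad c'\in\Bbbk.
\]
If $R$ is nonconstant, its leading form is $(L^\sharp)^2R^\sharp$. If $R$ is constant, it equals $L(LR+M)+c'$ with $LR+M\in\cP_1$. It is split in both cases, as required.

Now let $n\ge2$ and consider an algorithm with five steps. Some nontrivial combination $E$ of $C$ and $D$ lies in $\cS_4$. Since $\cS_3$ is regular and $E$ is not, the fourth step is an inversion. By Lemma~\ref{lem:last}, it is not the first inversion.
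\end{proof}

\section{Trading one operation for another}\label{sec:trade}

The proof of Theorem~\ref{thm:main} is complete. This section explains why its qualifications cannot be dropped.

\begin{example}[No multiplications]\label{ex:Hua}
Hua's identity \cite{Hua} may be written as
\[
UV^{-1}U=\bigl(U^{-1}-(U+V)^{-1}\bigr)^{-1}-U.
\]
It follows by inverting $U^{-1}-(U+V)^{-1}=U^{-1}V(U+V)^{-1}$. Put $A'\coloneqq A-\beta B$. Once $A'$, $B$, and $A'+B$ have been inverted, two more inversions give $A'B^{-1}A'$ and $B(A')^{-1}B$. By \eqref{eq:CD},
\[
C=\bigl(A+\tau B(A')^{-1}B\bigr)^{-1},\qquad D=-\bigl(A'B^{-1}A'+\beta A'+\tau B\bigr)^{-1}.
\]
This is an algorithm, valid for all $n$, with seven inversions and no multiplications. It refutes the claim about multiplications made in the proof of \cite[Theorem~2.5]{DLY}.
\end{example}

\begin{example}[One inversion in a fixed dimension]\label{ex:one}
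For $n=1$ it suffices to invert $N$. Let $n\ge2$ and let $\Bbbk$ be infinite. It is classical that the ring of generic matrices $\cP$ becomes a division ring when its nonzero central elements are inverted \cite[Section~3.2]{Rowen}. This division ring contains $C$ and $D$ by \eqref{eq:Frob}. Hence $C=PZ^{-1}$ and $D=QZ^{-1}$ for some $P,Q,Z\in\cP$, and one inversion suffices. So the dependence on $n$ in Theorem~\ref{thm:main}\ref{it:two} is unavoidable.
\end{example}

\begin{example}[Only constant additions]\label{ex:add}
In \eqref{eq:Frob} we have $AT+\tau B=B\bigl((T+\beta I)T+\tau I\bigr)$. So with two inversions and four multiplications, one need only ever add multiples of $I$.
\end{example}

In \cite{DLY}, adding a multiple of $I$ is free. Under that convention Example~\ref{ex:add} trades the addition for a multiplication, but the total of six operations still cannot be lowered.

\begin{proposition}[Six operations]\label{prop:six}
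For any $n\ge1$, an algorithm for $\inv_{n,\mathbb{F}}$ with exactly five steps has an addition in which neither summand lies in $\Bbbk I$.
\end{proposition}
\begin{proof}
Suppose not. Then every matrix computed has the form $cG+c'I$ with $c,c'\in\Bbbk$ and $G\in\{A,B,G_1,\dots,G_5\}$. The operands of the first three steps are zero or units. This was shown in Lemma~\ref{lem:three} and in the proof of Proposition~\ref{prop:small}, except when $n=1$ and the first two steps are multiplications. In that case the nonzero operands are polynomials whose leading forms are monomials, so they are units too. Hence $G_1,G_2,G_3$ are zero or units.

By Lemma~\ref{lem:pole}, one output $E\in\{C,D\}$ comes from $G_4$ and the other from $G_5$, and the fourth step is an inversion. Therefore
\[
H\coloneqq(E+\gamma I)^{-1}=W+\delta I,
\]
where $\gamma,\delta\in\Bbbk$ and $W$ is zero or a unit. In particular $H$ is regular, so $\det H=p/q$ with $q$ admissible.

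Extend leading forms to fractions by $(p/q)^\sharp\coloneqq p^\sharp/q^\sharp$, and recall that $E$ is homogeneous of degree $-1$. If $\gamma\ne0$, then $(\det H)^\sharp=\gamma^{-n}$. If $\gamma=0$, then $H$ is homogeneous of degree one, so $W\ne0$ and $(\det H)^\sharp=(\det W)^\sharp$. In both cases $\det H$ has the same leading form as a quotient $u/v$ of admissible polynomials. Then $(pv)^\sharp=(qu)^\sharp$, so $p$ is admissible. Thus $H$ is a unit and $E=H^{-1}-\gamma I$ is regular, contradicting Lemma~\ref{lem:pole}.
\end{proof}

\section{Conclusion}

A single denominator accounts for the optimality of Frobenius inversion. We have not determined the full tradeoff between multiplications and inversions. In particular, we do not know whether the seven inversions in Example~\ref{ex:Hua} can be reduced.

\end{document}
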